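# The Limits of Sparse High-order Regularization on Data Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizers for semi-supervised learning should be sparse, so that they scale, and of high order, so that they do not collapse to spikes. We determine how far these goals are compatible. Draw $u$ points independently from a continuous positive density on a closed $m$-dimensional manifold, fix $k$, and let $u\to\infty$. For $k\le 2^{m/2-3}$, we prove that every quadratic regularizer with at most $k$ nonzeros per row has error at least $u^{-4(\log_2k+3)/m}$ on some smooth function, even if half of the points are labeled exactly. No locality, consistency, or polynomial reproduction is assumed. Conversely, for $k$ above an absolute constant and at most $u^{1/3}$ labels, one such regularizer reproduces Gaussian kernel ridge regression with error $u^{-c\log k/m}$, where $c>0$ is absolute. In the common range, with polynomially many labels, the optimal order of accuracy is therefore $\Theta(\log k)$. We also show that a regularizer with bounded energy on smooth functions needs $2^{\Theta(m)}$ nonzeros per row on average to penalize spikes.

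## 1. Introduction

With few labels and many unlabeled points, graph Laplacian regularization on a manifold of dimension $m\ge2$ degenerates: the solution is almost constant, with spikes at the labels [13]. Zhou and Belkin [17] addressed this by taking powers of the Laplacian, which fill in the matrix. Kim, Tompkin, Pfister, and Theobalt [10] sought a regularizer that is of high order and also sparse. They summed Gaussian kernel energies over small neighborhoods in estimated tangent planes, reported good results with 20 to 40 neighbors, and left error bounds open.

Subsequent theory has treated particular families, including fractional Laplacians [7, 16], hypergraph energies [15], and kernel formulations [3]. These analyses leave open the question behind [10]: how good can a sparse regularizer be, if its pattern and entries may be chosen freely?

We answer this question up to absolute constants in the exponent. The typical spacing of the sample is $u^{-1/m}$, so we call an error of $u^{-q/m}$ *accuracy of order $q$*. For independent samples and $u\to\infty$, our results are as follows.

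1. With $k\le2^{m/2-3}$ nonzeros per row and at most half of the points labeled, the order is $O(\log 2k)$ (Theorem 1).
2. For $k\ge10^5$ and between $u^\beta$ and $u^{1/3}$ exact labels, where $\beta>0$ is fixed, order $\Omega(\log k)$ is attained on a Gaussian kernel class in every dimension (Theorem 2 and Corollary 1).
3. If smooth functions must have bounded energy, the average number of nonzeros per row needed to penalize spikes lies between $2^{m/3}/(3m+3)$ and $4^m+2$ (Theorem 3).

The main difficulty is the lower bound. A row may select any $k$ of the $u$ points, including rare, nearly degenerate configurations, and its weights may span many scales. We control all these choices with one volume inequality.

## 2. Problem statement

Let $M\subset\mathbb R^n$ be a smooth compact $m$-dimensional submanifold without boundary. The points $\mathcal X=\{X_1,\dots,X_u\}$ are drawn independently from a distribution $P$ with a continuous positive density on $M$. The first $l$ points have labels $Y_1,\dots,Y_l$. We consider the transductive estimate

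$$
\hat{\mathbf f}\in\arg\min_{\mathbf f\in\mathbb R^u}\ \sum_{i=1}^l(Y_i-f_i)^2+\lambda\,\mathbf f^\top G\,\mathbf f,\qquad\lambda>0. \tag{1}
$$

A *regularizer* is any symmetric positive semidefinite matrix $G$. It may depend on $\mathcal X$ arbitrarily. It is *$k$-sparse* if every row has at most $k$ nonzero entries.

"With high probability" means with probability tending to one as $u\to\infty$, with $M$, $P$, $k$, and all exponents fixed. Constants $C,c>0$ may depend on these fixed quantities unless they are called absolute.

**Smooth functions.** Fix $\sigma>0$, let $K(X,X')=\exp(-|X-X'|^2/\sigma^2)$, and let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R^n$, with norm $\|\cdot\|_K$. We use three standard facts [14]:

- Kernel matrices at distinct points are positive definite.
- Each derivative of $f\in\mathcal H$ is uniformly bounded by a constant times $\|f\|_K$.
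- $\mathcal H$ contains every function $X^\alpha e^{-|X|^2/\sigma^2}$.

Let $\mathcal F_k$ be the finite set of the latter functions with $|\alpha|\le2k+m$, normalized to unit norm. Our lower bounds need only these test functions.

The dense regularizer $G=[K(X_i,X_j)]^{-1}$ gives the values on $\mathcal X$ of the kernel ridge estimate

$$
g=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^l(Y_i-f(X_i))^2+\lambda\|f\|_K^2. \tag{2}
$$

This smooth solution is our benchmark.

**Earlier bounds.** The closest lower bounds concern a fixed configuration of nodes that is shrunk to a point. Davydov and Schaback [5] show that the order of a stencil is then limited by its polynomial exactness. Barthelmé and Usevich [1] and Diab and Batenkov [6] describe the eigenvalues of smooth kernel matrices in the same limit. On the constructive side, Davydov [4] selects sparse stencils that retain polynomial exactness. In our problem the configuration is chosen from $u^k$ possibilities, changes with $u$, and need not be exact on any polynomial.

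## 3. A ceiling on the order

At an unlabeled point, a solution of Eq. 1 satisfies $(G\hat{\mathbf f})_i=0$. If the solution is accurate, row $i$ must nearly annihilate the target function. We therefore ask how nearly a sparse vector can annihilate all smooth functions. Define

$$
\gamma(k,m)=\min_r\ \frac{r}{(m+1)(1-k2^{-r})-r}, \tag{3}
$$

where $r$ ranges over the integers in $[1,m]$ for which the denominator is positive. If there is no such integer, set $\gamma=\infty$. The choices $r=\lceil\log_2k\rceil+2$ and $r=\lfloor m/3\rfloor$ give, respectively,

$$
\gamma(k,m)<\frac{4(\log_2k+3)}{m}\quad\text{if } k\le2^{m/2-3}, \tag{4}
$$

$$
\gamma(k,m)<\frac12\quad\text{if } k<\frac{2^{m/3}}{m+1}. \tag{5}
$$

For Eq. 5, the fraction in Eq. 3 is positive and below $1/2$ when $k(m+1)<(m+1-3r)2^r$. The right side is at least $2^{m/3}$ for $r=\lfloor m/3\rfloor$.

**Proposition 1.** *Let $\omega>\gamma(k,m)$. With high probability, every $a\in\mathbb R^u$ with at most $k$ nonzero entries satisfies*

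$$
\max_{f\in\mathcal F_k}\Big|\sum_ja_jf(X_j)\Big|\ \ge\ u^{-\omega}\|a\|_\infty .
$$

In particular, every $k\times k$ principal submatrix of the Gaussian kernel matrix has smallest eigenvalue at least $u^{-2\omega}/k$.

The proof is in Appendix A. It adds the coordinates of a chart one at a time and follows the largest volume spanned by the weighted monomial vectors of the $k$ points. If $a$ nearly annihilates the monomials, then some unused coordinate squares this volume, at the cost of a small increase in the weights. After slightly more than $\log_2k$ steps, the volume exceeds what $k$ vectors can span.

**Theorem 1.** *Let $\omega>\gamma(k,m)$. With high probability, the following holds simultaneously for all regularizers $G$ and all $l$. Let $J$ be the set of rows $i>l$ that have between $1$ and $k$ nonzeros, and let $\Delta$ be the largest number of nonzeros in any row. If $J\neq\emptyset$, there is an $f\in\mathcal F_k$ such that every solution of Eq. 1, for any labels and any $\lambda$, satisfies*

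$$
\max_i|\hat f_i-f(X_i)|\ge u^{-\omega},\qquad
\sum_i|\hat f_i-f(X_i)|^2\ge\frac{|J|}{\Delta}\,u^{-2\omega}.
$$

*If $G$ is $k$-sparse, $l\le u/2$, and Eq. 1 has a unique solution, then the root mean square error is also at least $u^{-\omega}$.*

*Proof.* Apply Proposition 1, with $\omega'\in(\gamma,\omega)$, to the rows in $J$. One function $f$ attains the maximum for at least $|J|/|\mathcal F_k|$ of them. Put $e=f|_{\mathcal X}-\hat{\mathbf f}$. For each of these rows, $(G\hat{\mathbf f})_i=0$ gives $|(Ge)_i|\ge u^{-\omega'}\max_j|G_{ij}|$. By Cauchy–Schwarz,

$$
\sum_{j:\,G_{ij}\ne0}e_j^2\ge u^{-2\omega'}/k .
$$

One row gives the first bound. Since $G$ is symmetric, each index $j$ occurs in at most $\Delta$ rows, and summing gives the second bound. For the last assertion, uniqueness implies that no unlabeled row vanishes, so $|J|\ge u/2$ and $\Delta\le k$. In each case $u^{\omega-\omega'}$ absorbs the constants. ∎

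Since the labels and $\lambda$ are arbitrary, neither exact labels nor tuning can overcome the bound. Since it is uniform in $G$, knowledge of $M$ does not help either.

The theorem covers sums of energies over $k_0$-nearest neighborhoods, such as the regularizer of [10]. These have at most $(k_0+1)^2u$ nonzeros, so three quarters of their rows have at most $4(k_0+1)^2$.

## 4. Attaining logarithmic order

We solve Eq. 2 on a small set of anchor points and extend the result to the other points by sparse formulas. Anchors are a familiar device [11]. Two further steps are needed: the size of the formulas must not depend on $m$, and the dense rows of the anchors must be removed. Proofs are in Appendices B and C.

**Extrapolation along lines.** The first step combines Richardson extrapolation with restriction to lines, which is also the basis of self-reductions for polynomials [2].

**Lemma 1.** *For each $q>0$ there are an integer $s$, a constant $C$, and radii $\rho(h)\to0$ such that the following holds for small $h>0$. Suppose that every point of the ball $\mathcal B=\mathcal B(z,\rho(h))\subset\mathbb R^m$ is within $h$ of a locally finite set $\mathcal Y$. Then there are weights $w$ on at most $3e^{3q}$ points of $\mathcal Y\cap\mathcal B$, with $\|w\|_1\le2$, such that*

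$$
\Big|f(z)-\sum_yw_yf(y)\Big|\le Ch^q\|f\|_{C^s(\mathcal B)}\qquad\text{for all }f\in C^s(\mathcal B).
$$

*The rule that produces the nodes and weights commutes with translations of $(z,\mathcal Y)$.*

Fix $q>0$ and put

$$
\kappa=\lfloor3e^{3q}\rfloor\ge3,\qquad\delta=u^{-q/(7m)},\qquad N=\lfloor u^{1/3}\rfloor .
$$

The *anchors* are $X_1,\dots,X_N$. Their kernel matrix is $\mathbf K$.

**Definition 1.** A *stencil* for $X_i$ is a vector $w$ supported on at most $\kappa$ other indices, called its *nodes*, with $\|w\|_1\le2$ and

$$
\Big\|K(X_i,\cdot)-\sum_jw_jK(X_j,\cdot)\Big\|_K\le\delta .
$$

Its *center* is $i$. Its *group* consists of the center and the nodes.

A stencil predicts $f(X_i)$ to within $\delta\|f\|_K$. The condition can be checked from the data alone.

**Lemma 2.** *With high probability:*

*(i) Every non-anchor point has a stencil whose nodes are anchors.*

*(ii) Every maximal family of disjoint groups formed from non-anchor points has at least $u/(10\kappa^2)$ members.*

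**Storing variables in residuals.** Dense rows can be split by introducing auxiliary variables [9], but Eq. 1 provides only the entries of $\mathbf f$, and each must approximate a function value. We store the auxiliary variables in small deviations from stencil predictions.

Take a family as in Lemma 2(ii) and call its centers *carriers*. Points that are neither anchors nor carriers are *ordinary*. For $\eta>0$, a carrier $i$ with stencil $w^i$ defines a *register*

$$
z_i=\eta^{-1}\Big(f_i-\sum_jw^i_jf_j\Big). \tag{6}
$$

The nodes of these stencils are ordinary. Hence the registers, together with the values at anchors and ordinary points, form a linear coordinate system on $\mathbb R^u$.

**Algorithm 1: construction of $G$ from $\mathcal X$.** The parameters are $q,\tau,\eta>0$. Put $D=20\kappa^3$ and factor $\mathbf K^{-1}=B^\top B$ with $B$ square.

1. For each ordinary point, take a stencil on the anchors and write the equation $f_i=\sum_jw_j^if_j$.
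2. For $1\le a,j\le N$, allocate a register $s_{a,j}$ and write $s_{a,j}=s_{a,j-1}+B_{aj}f_j$, where $s_{a,0}=0$.
3. If the anchor value $f_j$ occurs $n_j$ times in these equations, allocate $\lceil n_j/D\rceil$ registers $c_{j,t}$. Replace the occurrences by these registers, using each at most $D$ times. Add the equations $c_{j,1}=f_j$ and $c_{j,t+1}=c_{j,t}$.
4. Write $z=0$ for each unused register $z$.
5. Substitute Eq. 6 into

$$
\mathbf f^\top G\,\mathbf f=\sum_{a=1}^Ns_{a,N}^2+\tau\sum_{\text{equations}}(\text{left side}-\text{right side})^2. \tag{7}
$$

**Theorem 2.** *Let $k\ge10^5$ and let $m$ be arbitrary. With high probability, Algorithm 1 with suitable parameters gives a positive definite $k$-sparse regularizer with the following property. For all $l\le u^{1/3}$, all labels, and all $\lambda>0$, the solutions of Eqs. 1 and 2 satisfy*

$$
\max_i|\hat f_i-g(X_i)|\le u^{-\ln k/(1000m)}\,\|g\|_K .
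$$

With fixed labels and fixed $\lambda$, the solution thus converges uniformly to a smooth function that does not depend on $u$. An absolute number of nonzeros per row suffices for this in every dimension.

Let $\mathcal E_k$ be the optimal worst-case error with exact labels $Y_i=f(X_i)$. That is, take the supremum of the error over $\|f\|_K\le1$, and then the infimum over $\lambda$ and over all $k$-sparse $G$ for which Eq. 1 has a unique solution.

**Corollary 1.** *Let $10^5\le k\le2^{m/2-3}$ and $u^\beta\le l\le u^{1/3}$ for a fixed $\beta>0$. With high probability, for both the root mean square error and the maximum error,*

$$
u^{-8\ln k/m}\ \le\ \mathcal E_k\ \le\ 2u^{-\ln k/(1000m)} .
$$

*Without the sparsity constraint, the optimal error is smaller than every fixed power of $1/u$.*

## 5. Sparsity and spikes

Regularizers are usually designed to approximate a continuum energy, so that sampled smooth functions have bounded energy. Theorem 2 makes no such promise. We now show that this requirement is exponentially expensive. Note that $G_{ii}$ is the energy of a unit spike at $X_i$.

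**Theorem 3.**

*(a) Let $1\le k<2^{m/3}/(m+1)$. There is a $\beta>0$ such that, with high probability, the following holds for every regularizer with $f|_{\mathcal X}^\top Gf|_{\mathcal X}\le2$ for all $f\in\mathcal F_k$. Among the rows with at most $k$ nonzeros, all but at most $u^{1-\beta}$ satisfy $G_{ii}\le u^{-\beta}$.*

*(b) For every $m$, with high probability there is a regularizer with at most $(4^m+2)u$ nonzeros such that $G_{ii}\ge1$ for all $i$ and $f|_{\mathcal X}^\top Gf|_{\mathcal X}\le2\|f\|_K^2$ for all $f\in\mathcal H$. For $l\le\sqrt u$, its solution satisfies $\max_i|\hat f_i-g(X_i)|\le u^{-1/2}\|g\|_K$.*

Suppose that $G$ has bounded energy and at most $2^{m/3}u/(3m+3)$ nonzeros in total. By (a), spikes have vanishing energy at more than half of the points. If a fixed number of labels fall on such points, then the vector that equals the labels there and vanishes elsewhere drives the objective in Eq. 1 to zero, for fixed $\lambda$. This is the degeneracy of [13], now without any assumption on how $G$ is built.

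*Proof.* (a) Let $J$ contain the rows with between $1$ and $k$ nonzeros. Zero rows satisfy the conclusion trivially. Positive semidefiniteness gives $G_{ii}>0$ on $J$ and

$$
2|G_{ij}\xi_i\xi_j|\le G_{ii}\xi_i^2+G_{jj}\xi_j^2 .
$$

Hence $\xi^\top G\xi\le k\sum_{i\in J}G_{ii}\xi_i^2$ for every $\xi$ supported on $J$. Given $\mathbf f$, take $\xi_i=(G\mathbf f)_i/G_{ii}$ on $J$. Cauchy–Schwarz for the form $G$, applied to $\xi^\top G\mathbf f$, gives

$$
\sum_{i\in J}\frac{(G\mathbf f)_i^2}{G_{ii}}\le k\,\mathbf f^\top G\mathbf f .
$$

Sum this over $\mathbf f=f|_{\mathcal X}$ with $f\in\mathcal F_k$. By Eq. 5, we may apply Proposition 1 to each row with some $\omega<1/2$. We obtain

$$
u^{-2\omega}\sum_{i\in J}G_{ii}\le2k|\mathcal F_k| .
$$

Markov's inequality proves (a) for any $\beta\in(0,1/2-\omega)$.

(b) Use the first $N'=\lfloor\sqrt u\rfloor$ points as anchors, with kernel matrix $\mathbf K'$ and value vector $\mathbf f'$. With high probability they are $h$-dense in $M$, where $h=C(\log u/N')^{1/m}$.

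Fix $\binom{2m}{m}$ points in $\mathbb R^m$ that are unisolvent for polynomials of degree at most $m$. In a chart around $X_i$, scale this set by a large constant multiple of $h$ and move each point to its nearest anchor. Unisolvence is an open condition, so interpolation at $X_i$ has bounded weights $w^i$. By Taylor's theorem, its error is at most $Ch^{m+1}\|f\|_K\le u^{-1/2}\|f\|_K$. Set

$$
\mathbf f^\top G\mathbf f=\mathbf f'^\top\mathbf K'^{-1}\mathbf f'+\sum_{i>N'}\Big(f_i-\sum_jw_j^if_j\Big)^2 .
$$

On $f|_{\mathcal X}$, each of the two terms is at most $\|f\|_K^2$. All diagonal entries are at least one, because $(\mathbf K'^{-1})_{ii}\ge1/\mathbf K'_{ii}=1$. The number of nonzeros is at most $N'^2+(2\binom{2m}m+1)u\le(4^m+2)u$. Finally, the solution equals $g$ on the anchors and equals the interpolated values of $g$ elsewhere. ∎

## 6. Discussion

Our results are asymptotic in $u$, and the constants do not make them informative at the dimensions and sample sizes of the experiments in [10]. They describe how the problem scales. If the number of nonzeros per row is polynomial in $m$, the error exponent is $O(\log m/m)$, however the regularizer is designed.

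We have not determined the best constant in the order $\Theta(\log k)$, or the best base of the exponential in Theorem 3. Algorithm 1 establishes attainability and is not a practical proposal: the stencils are found by exhaustive search, and we do not control the condition number.

The lower bounds concern the nonzeros of a quadratic form in the sampled values. They do not limit dense matrices that can be applied quickly, such as products of sparse factors, or models with additional latent variables.

## 7. Conclusion

For large random samples and $10^5\le k\le2^{m/2-3}$, the best order of accuracy available with $k$ nonzeros per row is proportional to $\log k$, in the label range of Corollary 1. A constant number of nonzeros per row can give smooth semi-supervised solutions in every dimension. Penalizing spikes while keeping the energy of smooth functions bounded requires exponentially many.

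## Appendix A. Proof of Proposition 1

Cover $M$ by finitely many open sets $U$ on which orthogonal projection to a tangent plane is a diffeomorphism onto a subset of $[-1,1]^m$, with Jacobian bounded below. The coordinates $x^1,\dots,x^m$ are affine functions of $X$, and $P$ restricted to $U$ has a bounded density in them. There is a $\rho_0>0$ such that each set $M\cap\mathcal B(X,\rho_0)$, with $X\in M$, lies in one of the sets $U$.

Fix a chart and write $x_j$ for the coordinates of $X_j\in U$. For $Z\subseteq[m]$, let

$$
v_Z(x)=\Big(\prod_{p\in A}x^p\Big)_{A\subseteq Z}.
$$

Then $|v_Z|\le2^{m/2}$, and $v_{Z\cup\{p\}}=(v_Z,\,x^pv_Z)$ for $p\notin Z$.

For weights $b$ and an index set $S$, let $W_S$ have columns $b_jv_Z(x_j)$, $j\in S$. Put

$$
V_Z(S;b)=\det(W_S^\top W_S)^{1/2},\qquad\Sigma_S=I+W_SW_S^\top .
$$

We set $V_Z(\emptyset;b)=1$ and write $V_Z(S)$ when all weights are one. Thus $V_Z(S;b)=V_Z(S)\prod_{j\in S}|b_j|$. Expansion in principal minors gives

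$$
\det\Sigma_S=\sum_{S'\subseteq S}V_Z(S';b)^2. \tag{8}
$$

### A.1. One more coordinate squares the volume

**Lemma 3.** *Fix $t,\varepsilon,R>0$. With high probability, the following holds for every chart, every $Z$ with $d=m-|Z|\ge1$, all disjoint sets $S,T$ of sample indices in the chart with $\nu=|S|+|T|\le k$, and all $b$ with $\|b\|_\infty\le u^t$. Suppose that*

$$
\det\Sigma_T\le R\,V_Z(T;b)^2 \tag{9}
$$

*and*

$$
\Big|\Sigma_T^{-1/2}\sum_{j\in S}x_j^p\,b_jv_Z(x_j)\Big|\le R\qquad\text{for every }p\notin Z. \tag{10}
$$

*Then, for some $p\notin Z$,*

$$
V_{Z\cup\{p\}}(S\cup T;b)\ge u^{-(1+t)\nu/d-\varepsilon}\,V_Z(S;b)^2 .
$$

*Proof.* We may assume that $\nu\ge1$ and $V_Z(S;b)>0$. By Eq. 9, also $V_Z(T;b)>0$.

*Rounding.* For $j\in S\cup T$, round $b_j$ away from zero to an integer $b_j'$. Primes will denote matrices formed with $b'$. Since $b_j^2\le b_j'^2\le2b_j^2+2$, we have $\Sigma_T\preceq\Sigma_T'\preceq C\Sigma_T$. Rounding changes the sum in Eq. 10 by at most $k2^{m/2}$, so Eq. 10 holds for $b'$ with a constant $R'$. Define

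$$
\Gamma=\big(\det\Sigma'_{S\cup T}/\det\Sigma'_T\big)^{1/2}\ge1 .
$$

Eqs. 8 and 9 give

$$
\Gamma\ge c\,V_Z(S;b)/V_Z(T;b). \tag{11}
$$

Now fix $S$, $T$, $b'$, and the $Z$-coordinates of the $\nu$ points. This fixes $\Gamma$. Let $y\in[-1,1]^{S\cup T}$ be a possible vector of values for one more coordinate. Let $V(y)$ be the volume spanned by the vectors $(v_Z(x_j),\,y_jv_Z(x_j))$, $j\in S\cup T$. Put $\zeta=u^{-(1+t)\nu/d-\varepsilon/2}$. We bound the Lebesgue measure of

$$
\Omega=\Big\{y:\ |\Sigma_T'^{-1/2}W_S'y_S|\le R',\quad V(y)\le\zeta\,\Gamma\,V_Z(S)V_Z(T)\Big\}.
$$

*The variables $y_S$.* The first condition places $y_S$ in the ellipsoid

$$
y_S^\top\big(I+W_S'^\top\Sigma_T'^{-1}W_S'\big)y_S\le k+R'^2 .
$$

Its matrix has determinant $\Gamma^2$, so its volume is at most $C/\Gamma$.

*The variables $y_T$.* By Cauchy–Binet, some $|S|$ rows of $[v_Z(x_j)]_{j\in S}$ form a minor of modulus at least $cV_Z(S)$. Choose $|T|$ rows for $T$ in the same way. In the matrix that defines $V(y)$, take the first set of rows from the upper block and the second set from the lower block. The resulting minor $Q(y)$ satisfies $|Q(y)|\le V(y)$.

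By Laplace expansion, $Q$ is affine in each variable and homogeneous of degree $|T|$. Its coefficient of $\prod_{j\in T}y_j$ is, up to sign, the product of the two chosen minors. In particular, this coefficient does not depend on $y_S$.

For $0<\theta<1$ we have $\int_{-1}^1|\alpha+\alpha'y|^{-\theta}dy\le C_\theta|\alpha'|^{-\theta}$. Applying this to each variable in $T$ in turn gives, for every $y_S$,

$$
\int|Q(y)|^{-\theta}\,dy_T\le C_\theta\big(V_Z(S)V_Z(T)\big)^{-\theta}.
$$

Markov's inequality and Fubini's theorem now give

$$
|\Omega|\le C_\theta\,\Gamma^{-1}(\zeta\Gamma)^\theta\le C_\theta\,\zeta^\theta .
$$

*The union bound.* The set $\Omega$ is the same for all $d$ unused coordinates, and the joint density of the points is bounded. The probability that all $d$ vectors $(x_j^p)_{j\in S\cup T}$ lie in $\Omega$ is therefore at most $C\zeta^{\theta d}$. There are at most $Cu^{(1+t)\nu}$ choices of the chart, $Z$, $S$, $T$, and $b'$. The probability that the event occurs for any of them is at most

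$$
C\,u^{(1-\theta)(1+t)\nu-\theta d\varepsilon/2}.
$$

This tends to zero for all $\nu\le k$ if $\theta$ is close enough to one.

Outside this event, some unused coordinate $p$ gives a vector outside $\Omega$. By Eq. 10, that vector meets the first condition defining $\Omega$, so it violates the second. Multiplying by $\prod_{j\in S\cup T}|b_j|$ and using Eq. 11, we obtain

$$
V_{Z\cup\{p\}}(S\cup T;b)>\zeta\,\Gamma\,V_Z(S;b)V_Z(T;b)\ge c\,\zeta\,V_Z(S;b)^2 .
$$

For large $u$ we have $c\ge u^{-\varepsilon/2}$, which proves the lemma. ∎

### A.2. Iteration

Let $r$ attain the minimum in Eq. 3, and define $t_0<\dots<t_r=\omega$ by

$$
1+t_i=(1+\omega)\,\frac{m+1-r}{m+1-i}.
$$

Then $t_{i+1}=t_i+(1+t_i)/(m-i)$. The inequality $\omega>\gamma$ is equivalent to $2^rt_0>k\omega$. Choose $\varepsilon>0$ with

$$
2^r(t_0-\varepsilon)>k\omega. \tag{12}
$$

We work on the event that Lemma 3 holds for $t_0,\dots,t_{r-1}$, with a sufficiently large constant $R$. Suppose that $a$ violates Proposition 1, and normalize it so that $\|a\|_\infty=|a_{j_0}|=1$.

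*Localization.* Choose a chart $U\supseteq M\cap\mathcal B(X_{j_0},\rho_0)$. Define

$$
\psi(X)=e^{-|X|^2/\sigma^2}\prod_{j:\ a_j\ne0,\ X_j\notin U}|X-X_j|^2 .
$$

The vector $(a_j\psi(X_j))_j$ is supported on points of $U$, and its entry at $j_0$ has modulus at least $c$. Rescale it to a vector $\tilde a$ with $\|\tilde a\|_\infty=1$, and let $J$ be its support. For each $A\subseteq[m]$, the function $\psi\prod_{p\in A}x^p$ is a linear combination of members of $\mathcal F_k$ with bounded coefficients. Therefore

$$
\Big|\sum_{j\in J}\tilde a_jv_{[m]}(x_j)\Big|\le Cu^{-\omega}. \tag{13}
$$

*The inductive step.* Starting from $Z_0=\emptyset$, we construct sets $Z_i$ with $|Z_i|=i$ such that the volumes

$$
\Phi_i=\max_{S\subseteq J}V_{Z_i}(S;u^{t_i}\tilde a)
$$

satisfy $\Phi_{i+1}\ge u^{-\varepsilon}\Phi_i^2$.

Put $Z=Z_i$, $b=u^{t_i}\tilde a$, and $w_j=b_jv_Z(x_j)$. Let $S$ attain $\Phi_i$, and let $T$ maximize $V_Z(\cdot\,;b)$ among the subsets of $J\setminus S$. As usual for maximal-volume selections [8], $T$ controls the remaining columns. Indeed, Eq. 8 gives

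$$
\det\Sigma_{T'}\le2^kV_Z(T;b)^2\le2^k\det\Sigma_T\qquad\text{for every }T'\subseteq J\setminus S .
$$

Taking $T'=T$ gives Eq. 9. For $j\in J\setminus(S\cup T)$, taking $T'=T\cup\{j\}$ gives

$$
1+|\Sigma_T^{-1/2}w_j|^2=\det\Sigma_{T\cup\{j\}}/\det\Sigma_T\le2^k .
$$

For $j\in T$, we have $|\Sigma_T^{-1/2}w_j|\le1$.

Let $p\notin Z$. Eq. 13 and $t_i\le\omega$ imply $|\sum_{j\in J}x_j^pw_j|\le C$. Apply $\Sigma_T^{-1/2}$, which has norm at most one, and subtract the terms with $j\notin S$. This gives Eq. 10.

Let $p$ be the coordinate supplied by Lemma 3, and put $Z_{i+1}=Z\cup\{p\}$. Raising $t_i$ to $t_{i+1}$ multiplies the volume of $S\cup T$ by $u^{(1+t_i)|S\cup T|/(m-i)}$. Hence $\Phi_{i+1}\ge u^{-\varepsilon}\Phi_i^2$.

*The contradiction.* A single index with $|\tilde a_j|=1$ shows that $\Phi_0\ge u^{t_0}$. Thus $\Phi_r\ge u^{2^r(t_0-\varepsilon)}$. On the other hand, Hadamard's inequality gives $\Phi_r\le(2^{m/2}u^\omega)^k$. For large $u$, these bounds contradict Eq. 12. ∎

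## Appendix B. Existence of stencils

### B.1. Proof of Lemma 1

We define the formula recursively for all real orders $q$. For $q\le0$, use no nodes and return zero. The error is then $O(1)=O(h^q)$.

For $q>0$, let $y\in\mathcal Y$ be nearest to $z$, with ties broken by the lexicographic order of $y-z$. Put

$$
\varphi(t)=f\big(z+t(y-z)/h\big).
$$

Since $|y-z|\le h$, the derivatives of $\varphi$ are bounded in terms of those of $f$.

Choose $p$ with $\sum_{i\le p}1/i\ge q$, and set $t_i=h^{1/i}$ for $1\le i\le p$. The remainder of Lagrange interpolation at $t=0$ is $O(\prod_it_i)$, so

$$
f(z)=\sum_{i=1}^p\ell_i\varphi(t_i)+O(h^q),\qquad\ell_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}.
$$

As $h\to0$,

$$
|\ell_i|=(1+o(1))\prod_{j<i}\frac{t_j}{t_i}=(1+o(1))\,h^{b_i},\qquad b_i=\sum_{j=2}^i\frac1j .
$$

The value $\varphi(t_1)=f(y)$ is available. For $i\ge2$, replace $\varphi(t_i)$ by the formula of order $q-b_i$ at the point $z+t_i(y-z)/h$. Each replacement contributes an error $O(h^q)$.

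Since $b_i\ge1/2$ for $i\ge2$, the recursion has depth at most $\lceil2q\rceil$. It uses a bounded number of derivatives, and all its points lie within a distance $\rho(h)\to0$ of $z$. By induction, $\|w\|_1\le1+o(1)$.

It remains to count the nodes. We have $b_i\ge\ln((i+1)/2)$, so

$$
\sum_{i\ge2}e^{-3b_i}\le8\sum_{j\ge3}j^{-3}\le8\int_{5/2}^\infty t^{-3}\,dt<\frac23 .
$$

By induction, the number of nodes is at most $1+\frac23\cdot3e^{3q}\le3e^{3q}$. Every step commutes with translations. ∎

### B.2. Proof of Lemma 2

Put $h=u^{-1/(6m)}$, so that $Ch^q\le\delta$ for large $u$. By a covering argument, a sample of at least $\lfloor u^{1/5}\rfloor$ points is $h$-dense with high probability. This holds on the uniform torus, and on compact subsets of charts of $M$. Lemma 1, applied in a finite atlas, gives (i).

For (ii), approximate the density of $P$ from below by step functions in charts. This writes $P$ as a mixture of finitely many uniform distributions on coordinate cubes, of total weight at least $3/4$, and a remainder. Condition on the mixture component of each non-anchor point. With high probability, each cube receives at least $cu$ points, and together the cubes receive at least $u/2$.

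Consider one cube, with $v$ independent uniform points. Rescale it to $[0,1]^m$ and identify opposite faces. Let $\mu=\lfloor u^{1/5}\rfloor$, and consider ordered tuples $I=(i_0,\dots,i_\mu)$ of distinct indices.

If $x_{i_1},\dots,x_{i_\mu}$ are $h$-dense on the torus, apply Lemma 1 at $x_{i_0}$ to their periodic extension. Let $E(I)$ consist of $i_0$ and the indices of the nodes. Otherwise, put $E(I)=\emptyset$.

Call $I$ *good* if $E(I)\ne\emptyset$ and $x_{i_0}$ is farther than $\rho(h)$ from the faces of the cube. For good $I$, the set $E(I)$ is the group of a stencil on $M$. The expected fraction of good tuples tends to one, so with high probability at least half of the tuples are good.

Let $\pi_j$ be the fraction of tuples with $j\in E(I)$. Then $\sum_j\pi_j\le\kappa+1$. Translation invariance shows that $\mathbb E[\pi_j\mid x_j]$ is constant. By exchangeability, this constant is at most $(\kappa+1)/v$.

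Changing one other point affects only the tuples that contain both its index and $j$. It therefore changes $\pi_j$ by at most $((\mu+1)/v)^2$. McDiarmid's inequality [12] states that a function of independent variables with bounded differences $d_i$ exceeds its mean by $\epsilon$ with probability at most $\exp(-2\epsilon^2/\sum_id_i^2)$. Applied conditionally on $x_j$, it gives

$$
\Pr\Big[\pi_j>\frac{\kappa+2}v\Big]\le\exp\Big(-\frac{2v}{(\mu+1)^4}\Big)\le\exp(-cu^{1/5}).
$$

With high probability, then, all $\pi_j$ are at most $(\kappa+2)/v$. Any index set that meets $E(I)$ for every good $I$ must have at least $v/(2(\kappa+2))$ elements in this component.

The union of a maximal disjoint family meets every group of non-anchor points. Summing over the cubes shows that it has at least $u/(4(\kappa+2))$ elements. Since $\kappa\ge3$, the family has at least

$$
\frac{u}{4(\kappa+1)(\kappa+2)}\ge\frac u{10\kappa^2}
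$$

members. ∎

## Appendix C. Analysis of Algorithm 1

### C.1. Proof of Theorem 2

Choose $q=\frac1{15}\ln(k/19440)$. Then $80\kappa^5\le k$, and $k\ge10^5$ implies $q/7>(\ln k)/1000$. We work on the event of Lemma 2.

*Number of registers.* Steps 2 and 3 use at most

$$
N^2+N+\frac{\kappa u+N^2}{D}=\frac u{20\kappa^2}+o(u)
$$

registers. Lemma 2(ii) provides enough.

*Sparsity.* Regard the registers and the non-carrier values as the variables. Each square in Eq. 7 contains at most $\kappa+1$ variables, and each variable occurs in at most $D+2$ squares. Each variable involves at most $\kappa+1$ entries of $\mathbf f$. Because the groups are disjoint, each entry of $\mathbf f$ enters at most two variables. The number of nonzeros in a row of $G$ is therefore at most

$$
2(D+2)(\kappa+1)^2\le80\kappa^5\le k .
$$

*Reduction to the anchors.* Every non-anchor variable is the left side of exactly one equation, and these definitions have no cycles. Hence the anchor values $\mathbf f_N$ and the vector $e$ of equation residuals form a coordinate system. In these coordinates, Eq. 7 becomes

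$$
|B\mathbf f_N+Ae|^2+\tau|e|^2,
$$

where $A$ depends on neither $\tau$ nor $\eta$. In particular, $G$ is positive definite.

The loss in Eq. 1 depends only on $\mathbf f_N$. Minimizing over $e$ gives $e=-(\tau I+A^\top A)^{-1}A^\top B\mathbf f_N$ and leaves the energy $\mathbf f_N^\top\mathbf K_\tau^{-1}\mathbf f_N$, where

$$
\mathbf K_\tau=\mathbf K+\tau^{-1}B^{-1}AA^\top B^{-\top}.
$$

*Choice of $\tau$.* Let the superscript $(l)$ denote the leading $l\times l$ block. We have $g=\sum_{i\le l}\alpha_iK(X_i,\cdot)$ with $\alpha=(\mathbf K^{(l)}+\lambda I)^{-1}Y$. Similarly, $\hat{\mathbf f}_N$ is the combination of the first $l$ columns of $\mathbf K_\tau$ with coefficients $\alpha_\tau=(\mathbf K_\tau^{(l)}+\lambda I)^{-1}Y$. These satisfy

$$
\alpha_\tau-\alpha=(\mathbf K_\tau^{(l)}+\lambda I)^{-1}(\mathbf K^{(l)}-\mathbf K_\tau^{(l)})\,\alpha .
$$

The inverse has norm at most $1/\lambda_{\min}(\mathbf K)$, and $|\alpha|^2\le\|g\|_K^2/\lambda_{\min}(\mathbf K)$.

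For the fixed sample, both $e$ and $\hat{\mathbf f}_N-(g(X_j))_{j\le N}$ are consequently $O(\tau^{-1})\|g\|_K$ as $\tau\to\infty$, uniformly in $l$, $Y$, and $\lambda$. When $e=0$, each ordinary value equals its stencil prediction from the anchors. We can therefore choose $\tau$, depending only on $\mathcal X$, so that

$$
|\hat f_i-g(X_i)|\le2\delta\|g\|_K\qquad\text{at all anchors and ordinary points.}
$$

*Choice of $\eta$.* The optimal registers and non-carrier values do not depend on $\eta$. The registers are bounded by a sample-dependent constant times $\|g\|_K$, again uniformly in $l$, $Y$, and $\lambda$. Choose $\eta$ so that $\eta|z_i|\le\delta\|g\|_K$ for all carriers. By Eq. 6 and $\|w^i\|_1\le2$, the error at a carrier is at most

$$
(\delta+2\cdot2\delta+\delta)\|g\|_K=6\delta\|g\|_K .
$$

For large $u$, we have $6\delta\le u^{-\ln k/(1000m)}$. ∎

### C.2. Proof of Corollary 1

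For $k\ge10^5$ we have $4(\log_2k+3)<8\ln k$. The lower bound follows from Theorem 1 and Eq. 4.

For the upper bound, let $\|f\|_K\le1$. Comparing $g$ with $f$ in Eq. 2 gives $\|g\|_K\le1$, and $|g-f|\le\sqrt\lambda$ at each labeled point. With high probability, the labeled points are $h$-dense in charts for $h=u^{-\beta/(2m)}$. Lemma 1, applied to $g-f$ with any fixed order $q'$, gives

$$
\sup_M|g-f|\le2\sqrt\lambda+C_{q'}h^{q'} .
$$

For small $\lambda$ and large $q'$, this is below any prescribed power of $1/u$. That proves the statement about dense regularizers. Adding the error in Theorem 2 gives the upper bound on $\mathcal E_k$. ∎
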